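\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\diag}{\operatorname{diag}}

\title{\bfseries Curvature of Softplus Equilibrium Potentials:\\
A Short Proof with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softplus equilibrium network is the limit of an iteration with contraction factor $q<1$. V\'azquez, Lu and Nowicki proved that, for nonnegative recurrent and readout weights, its Hessian is at most $\min\{(1-q)^{-2},\frac14(1-q)^{-3}\}$ times a product of parameter norms. Their proof differentiates the fixed-point equation twice and exploits a cancellation in its resolvent. We replace that analysis by a single observation: the property ``slope at most $y$ and curvature at most $y(1-y)$, for some $y\in[0,1]$'' is preserved by softplus and by averaging. Induction over the layers then gives the bound $\frac14(1-q)^{-2}$, which is below both terms of the minimum and needs no sign condition. Two neurons show that this bound is optimal for every $q$. The third-derivative and weighted-norm estimates follow from the same observation, also with smaller constants.
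\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f\ge0$ be a function on a domain in $\R^n$. The Monge--Amp\`ere equation $\det D^2u=f$ is posed for convex $u$, and its left-hand side depends only on the Hessian. A neural approximation of $u$ should therefore be convex and have second derivatives that can be read off from its weights.

For this purpose \citet{vln2026} study networks defined by a fixed point. With the softplus function $\phi(t)=\log(1+e^t)$ acting on each coordinate, set
\begin{equation}\label{eq:iteration}
z_0(x)=0,\qquad z_{\ell+1}(x)=\phi\bigl(Wz_\ell(x)+Ax+b\bigr).
\end{equation}
If the absolute row sums of $W$ are at most $q<1$, the iterates have a limit $z^*(x)$, and the associated potential is
\begin{equation}\label{eq:model}
u_\theta(x)=w^\top z^*(x)+a^\top x+c.
\end{equation}
It is convex when $W$ and $w$ have nonnegative entries.

Write $\delta=1-q$, and let $K_A$ be the largest Euclidean norm of a row of $A$. Slopes inside the network can approach $K_A/\delta$. One layer can thus create curvature of order $\delta^{-2}$, and summing over the layers suggests a total of order $\delta^{-3}$. The main theorem of \citet[Theorem 4.2]{vln2026} shows that this is too pessimistic: for $W,w\ge0$ and all $x\in\R^n$,
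\begin{equation}\label{eq:old}
\norm{D^2u_\theta(x)}_2\le\norm{w}_1K_A^2\min\left\{\frac1{\delta^2},\frac1{4\delta^3}\right\}.
\end{equation}
They prove that the exponent two is optimal and leave the best constant open.

This note gives a simpler proof of \eqref{eq:old}. Its only computation, apart from the chain rule, is the identity
\begin{equation}\label{eq:identity}
p\,y(1-y)+p(1-p)\,y^2=py\,(1-py).
\end{equation}
If a function has slope at most $y$ and curvature at most $y(1-y)$, then by \eqref{eq:identity} a softplus unit of slope $p$ returns a function with the same two bounds, $y$ being replaced by $py$. There is consequently nothing to sum over the layers. The result is the bound $\norm{w}_1K_A^2/(4\delta^2)$, which implies \eqref{eq:old} and cannot be improved.

\subsection{Related work}

\paragraph{Convex neural representations.}
\citet{amos2017} obtain convex networks by building each layer from operations that preserve convexity, and \citet{nystrom2023} apply such networks to the Monge--Amp\`ere equation. We borrow the pattern of this convexity argument and change the property that is preserved.

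\paragraph{Equilibrium models and implicit differentiation.}
Deep equilibrium models are due to \citet{bai2019}. The closest work to ours is \citet{vln2026}, which contains the only earlier proof of \eqref{eq:old} that we know. The insight that a power of $\delta$ is saved because $\phi''=\phi'(1-\phi')$ is small when $\phi'$ is near one belongs to those authors. They express it as an entrywise inequality for the resolvent of the linearized fixed-point equation. We use the same property of $\phi$, but none of their results.

\paragraph{Curvature bounds.}
Estimating a Hessian layer by layer through the chain rule is standard \citep{singla2020,entesari2024}. For softplus input convex networks, \citet[Theorem 2]{zhou2026} bound $\phi'$ and $\phi''$ separately, in a spectral-norm setting, and obtain a bound that is cubic in the effective depth. Our induction instead couples the slope and curvature bounds at each point. Its form was suggested by the inequality of \citet{bhatia2000}, according to which a $[0,1]$-valued random variable of mean $y$ has variance at most $y(1-y)$. In that language, \eqref{eq:identity} is the law of total variance for a product of two independent Bernoulli variables. No probability is used below.

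\subsection{Organization and scope}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:curvature} proves the invariance lemma, the curvature bound and its optimality. The proof of \eqref{eq:old} is complete at the end of Theorem~\ref{thm:curvature}. The appendices treat third derivatives and weighted norms. We do not revisit the a posteriori certificates or the experiments of \citet{vln2026}.

\section{Assumptions, notation and the equilibrium}\label{sec:prelim}

The parameters are $W\in\R^{m\times m}$, $A\in\R^{m\times n}$, $b,w\in\R^m$, $a\in\R^n$ and $c\in\R$, with entries of any sign. Our only assumption is that, for some $q\in(0,1)$,
\begin{equation}\tag{H}\label{eq:H}
\norm{W}_\infty=\max_r\sum_j|W_{rj}|\le q.
\end{equation}
As above, $\delta=1-q$ and $K_A=\max_r\norm{A_{r,:}}_2$. The symbol $\norm{\cdot}_2$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. From $\phi'(t)=e^t/(1+e^t)$ we get
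\[
0<\phi'<1,\qquad \phi''=\phi'(1-\phi').
\]

The map $z\mapsto\phi(Wz+Ax+b)$ is therefore a $q$-contraction in the maximum norm. It has a unique fixed point $z^*(x)$, and $z_\ell(x)\to z^*(x)$ for every $x$. Its Jacobian in $z$ has norm at most $q$ and so does not have the eigenvalue one. By the implicit function theorem and uniqueness, $z^*$ is smooth.

For a smooth function $v:\R^n\to\R$,
\begin{equation}\label{eq:closed}
\sup_x\norm{D^2v(x)}_2\le C
\quad\Longleftrightarrow\quad
\text{both functions }\tfrac C2\norm{x}_2^2\pm v(x)\text{ are convex}.
\end{equation}
Pointwise limits of convex functions are convex, so a uniform Hessian bound passes to any smooth pointwise limit.

\section{A curvature bound with an optimal constant}\label{sec:curvature}

Let $\cC$ be the set of smooth functions $v:\R^n\to\R$ such that for each $x$ there is a number $y\in[0,1]$ with
\begin{equation}\label{eq:class}
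\norm{\nabla v(x)}_2\le y,\qquad \norm{D^2v(x)}_2\le y(1-y).
\end{equation}
The number $y$ may depend on $x$. The choice $y=1$ shows that $\cC$ contains every affine function whose gradient has norm at most one.

\begin{lemma}[Slope--curvature invariance]\label{lem:invariance}
If $v\in\cC$, then $\phi\circ v\in\cC$. If $v_1,\dots,v_k\in\cC$ and $\sum_j|\lambda_j|\le1$, then $\sum_j\lambda_jv_j\in\cC$.
\end{lemma}
\begin{proof}
Fix $x$, take $y$ as in \eqref{eq:class}, and put $p=\phi'(v(x))$. At $x$,
\[
\nabla(\phi\circ v)=p\,\nabla v,\qquad
D^2(\phi\circ v)=p\,D^2v+p(1-p)\,\nabla v\,\nabla v^\top.
\]
The first has norm at most $py$, and the second has norm at most
\[
p\,y(1-y)+p(1-p)\,y^2=py\,(1-py).
\]
So $\phi\circ v$ satisfies \eqref{eq:class} with the number $py$.

Since $\cC=-\cC$ and $0\in\cC$, it suffices to prove the second claim for convex combinations. If $v_j$ satisfies \eqref{eq:class} at $x$ with $y_j$, then $\sum_j\lambda_jv_j$ does so with $\sum_j\lambda_jy_j$, by the triangle inequality and the concavity of $y(1-y)$.
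\end{proof}

\begin{theorem}[Uniform curvature bound]\label{thm:curvature}
If \eqref{eq:H} holds, then for all $x\in\R^n$,
\begin{equation}\label{eq:new}
\norm{D^2u_\theta(x)}_2\le\frac{\norm{w}_1K_A^2}{4\delta^2}.
\end{equation}
In particular, \eqref{eq:old} holds.
\end{theorem}
\begin{proof}
If $K_A=0$, then $u_\theta$ is affine. Otherwise we may assume $K_A=\delta$, because the substitution $x\mapsto tx$ multiplies both the Hessian and $K_A^2$ by $t^2$. The affine functions $\alpha_r(x)=(A_{r,:}x+b_r)/\delta$ then lie in $\cC$, and coordinate $r$ of \eqref{eq:iteration} reads
\begin{equation}\label{eq:average}
z_{\ell+1,r}=\phi\Bigl(\sum_jW_{rj}z_{\ell,j}+\delta\alpha_r\Bigr),
\qquad\text{where}\quad \sum_j|W_{rj}|+\delta\le1.
\end{equation}
Starting from $z_0=0$, Lemma~\ref{lem:invariance} puts every $z_{\ell,r}$ in $\cC$. As $y(1-y)\le1/4$, we have $\norm{D^2z_{\ell,r}}_2\le1/4$ everywhere, and by \eqref{eq:closed} the same is true of $z^*_r$. Hence $\norm{D^2u_\theta}_2\le\norm{w}_1/4$, which is \eqref{eq:new}. Finally, $1/(4\delta^2)$ is smaller than both $1/\delta^2$ and $1/(4\delta^3)$.
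\end{proof}

\begin{remark}[Comparison with the resolvent proof]
Both proofs start from the existence and smoothness of $z^*$. \citet{vln2026} go on to derive linear systems for its first and second derivatives, prove that one resolvent is nonnegative, and relate it to a second resolvent (their Proposition A.3). They then factor the Hessian (Proposition A.4), prove the cancellation inequality (Lemma 4.1), and make a separate estimate for each term of the minimum. Lemma~\ref{lem:invariance} and the limit argument \eqref{eq:closed} take the place of all these steps. No derivative of $z^*$ is computed, and no inverse matrix is estimated. The resulting bound is smaller by the factor $\min\{4,1/\delta\}$.
\end{remark}

\begin{theorem}[Optimality of the constant]\label{thm:sharp}
Fix $q\in(0,1)$. For $T>0$, let $u_T$ be the potential with $n=1$, $m=2$, $a=c=0$ and
\[
W=\begin{pmatrix}q&0\\q&0\end{pmatrix},\qquad
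A=\begin{pmatrix}1\\1\end{pmatrix},\qquad
b=\begin{pmatrix}\delta T\\-qT\end{pmatrix},\qquad
w=\begin{pmatrix}0\\1\end{pmatrix}.
\]
Then $u_T(x)\to\phi(x/\delta)$ for each $x$ as $T\to\infty$, and $\sup_{T,x}|u_T''(x)|=1/(4\delta^2)$. Since $\norm{w}_1=K_A=1$, the bound \eqref{eq:new} is optimal for every $q$, even among networks with $W,w\ge0$. In particular, the exponent of $\delta^{-1}$ cannot be lowered.
\end{theorem}
\begin{proof}
Fix $x$, put $\sigma=T+x/\delta$, and write the first coordinate of $z^*(x)$ as $\sigma+\varepsilon$. Its fixed-point equation is $\sigma+\varepsilon=\phi(\sigma+q\varepsilon)$. Because $\phi(t)=t+\phi(-t)$, this says that $\delta\varepsilon=\phi(-\sigma-q\varepsilon)$. Thus $\varepsilon>0$, and then $\delta\varepsilon\le\phi(-\sigma)\to0$ as $T\to\infty$. The second coordinate gives
\[
u_T(x)=\phi\bigl(q(\sigma+\varepsilon)+x-qT\bigr)=\phi(x/\delta+q\varepsilon)\longrightarrow\phi(x/\delta).
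\]
The limit has second derivative $1/(4\delta^2)$ at the origin. By \eqref{eq:closed}, no smaller number bounds all the $|u_T''|$. The matching upper bound is Theorem~\ref{thm:curvature}.
\end{proof}

\begin{remark}[One neuron]
For the exponent alone, one neuron is enough, as shown by \citet[Theorem 4.4]{vln2026}. Their example has $W=q$, $A=w=1$ and $b=\log q-\delta\log\delta$. Its preactivation $s$ solves $s-q\phi(s)=x+b$. With $p=\phi'(s)$, this gives $s'=1/(1-qp)$ and $u_\theta''=p(1-p)/(1-qp)^3$. At $x=0$ one has $s=\log(q/\delta)$ and $p=q$, so $\delta^2u_\theta''(0)=q/(1+q)^3\to1/8$ as $q\to1$. Two neurons approach $1/4$ because the first can be saturated, which maximizes the slope, while the second sits at the maximum of $\phi''$.
\end{remark}

\subsection{Third-derivative bound}
Let $\norm{D^3v(x)}$ denote the supremum of $|D^3v(x)[h_1,h_2,h_3]|$ over unit vectors $h_1,h_2,h_3$. The next result removes the factor $1+3q$ from \citet[Theorem 4.6]{vln2026}.

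\begin{theorem}[Third derivatives]\label{thm:third}
If \eqref{eq:H} holds, then for all $x\in\R^n$,
\[
\norm{D^3u_\theta(x)}\le\norm{w}_1K_A^3\,\delta^{-3}.
\]
The family of Theorem~\ref{thm:sharp} satisfies $\sup_{T,x}|u_T'''(x)|\ge\delta^{-3}/(6\sqrt3)$, so the exponent is optimal.
\end{theorem}
\noindent See Appendix~\ref{app:third} for the proof.

\paragraph{Extension to weighted norms.}
Lemma~\ref{lem:invariance} uses only that the activation is smooth, with $0\le\phi'\le1$ and $|\phi''|\le\phi'(1-\phi')$. Theorem~\ref{thm:curvature} therefore holds for all such activations, and they may differ between units. Appendix~\ref{app:weighted} deduces a weighted-norm bound from this by rescaling the units.

\section{Discussion and limitations}

\paragraph{Finite depth.}
The induction bounds each iterate, so \eqref{eq:new} also holds for every finite unroll $w^\top z_\ell+a^\top x+c$. It never uses that the layers share their parameters. The bound thus applies to explicit softplus networks of any depth in which every layer satisfies \eqref{eq:H} and has input rows of norm at most $K_A$.

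\paragraph{Scope and tightness.}
Theorem~\ref{thm:sharp} concerns the worst case over the class, and a particular trained network may be much less curved. For third derivatives we only show that the best prefactor lies between $1/(6\sqrt3)$ and $1$.

\section{Conclusion}
After the input is rescaled, each layer of a contractive softplus network consists of an average followed by softplus. Both operations preserve \eqref{eq:class}, so every hidden unit obeys the curvature bound $1/4$ of softplus itself. This proves the theorem of \citet{vln2026} and determines its optimal constant.

\appendix
\numberwithin{equation}{section}

\section{Proof of the third-derivative bound}\label{app:third}
\begin{proof}[Proof of Theorem~\ref{thm:third}]
As in Theorem~\ref{thm:curvature}, we may assume $K_A=\delta$. Let $\cC_3$ consist of those $v\in\cC$ with $\norm{D^3v}\le1$ everywhere. It contains $0$ and the functions $\alpha_r$, and it is closed under linear combinations with $\sum_j|\lambda_j|\le1$.

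It is also closed under softplus. Take $v\in\cC_3$, fix $x$, and let $y$ and $p$ be as in the proof of Lemma~\ref{lem:invariance}. Write $\partial_i$ for the derivative along a unit vector $h_i$. Since $\phi'''=\phi'(1-\phi')(1-2\phi')$,
\begin{align*}
\partial_1\partial_2\partial_3(\phi\circ v)
={}&p\,\partial_1\partial_2\partial_3v
+p(1-p)(1-2p)\,\partial_1v\,\partial_2v\,\partial_3v\\
&+p(1-p)\bigl(\partial_1\partial_2v\;\partial_3v
+\partial_1\partial_3v\;\partial_2v
+\partial_2\partial_3v\;\partial_1v\bigr).
\end{align*}
In absolute value this is at most
\[
p+p(1-p)\bigl(y^3+3y^2(1-y)\bigr)\le p+(1-p)\bigl(y+(1-y)\bigr)^3=1.
\]
By \eqref{eq:average} and induction, every $z_{\ell,r}$ lies in $\cC_3$.

To pass to the limit, put $\Delta_hv(x)=v(x+h)-v(x)$. For smooth $v$, the bound $\sup_x\norm{D^3v(x)}\le C$ is equivalent to
\begin{equation}\label{eq:differences}
|\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}v(x)|\le C\norm{h_1}_2\norm{h_2}_2\norm{h_3}_2
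\qquad\text{for all }x,h_1,h_2,h_3\in\R^n.
\end{equation}
One direction follows by integrating three times, and the other by letting the increments tend to zero. Condition \eqref{eq:differences} survives pointwise limits. Hence $\norm{D^3z_r^*}\le1$ and $\norm{D^3u_\theta}\le\norm{w}_1$, as required.

For the same reason, a common bound on the $|u_T'''|$ also bounds the third derivative of the limit $\phi(x/\delta)$. It is therefore at least
\[
\delta^{-3}\max_{0<p<1}|p(1-p)(1-2p)|=\frac{\delta^{-3}}{6\sqrt3}.\qedhere
\]
\end{proof}

\section{Positive weighted norms}\label{app:weighted}
The following statement improves \citet[Proposition C.1]{vln2026} by a factor of four. Absolute values and inequalities of vectors and matrices are taken entry by entry.

\begin{proposition}[Weighted curvature]
In place of \eqref{eq:H}, assume that $|W|\eta\le q\eta$ for some $q\in(0,1)$ and $\eta\in(0,1]^m$. Put $K_\eta=\max_r\norm{A_{r,:}}_2/\eta_r$. Then there is a unique equilibrium, it is smooth, and for all $x$,
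\[
\norm{D^2u_\theta(x)}_2\le\frac{(|w|^\top\eta)\,K_\eta^2}{4(1-q)^2}.
\]
\end{proposition}
\begin{proof}
In the variables $z_r/\eta_r$, the network has recurrent weights $W_{rj}\eta_j/\eta_r$, input rows $A_{r,:}/\eta_r$, biases $b_r/\eta_r$, readout weights $w_r\eta_r$ and activations $\phi_r(t)=\phi(\eta_rt)/\eta_r$. The new recurrent matrix satisfies \eqref{eq:H}. The new activations satisfy
\[
0<\phi_r'<1,\qquad 0<\phi_r''=\eta_r\,\phi_r'(1-\phi_r')\le\phi_r'(1-\phi_r').
\]
The arguments of Section~\ref{sec:prelim}, Lemma~\ref{lem:invariance} and Theorem~\ref{thm:curvature} therefore apply, with $K_\eta$ in place of $K_A$ and $|w|^\top\eta$ in place of $\norm{w}_1$.
\end{proof}

\end{document}
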